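# THE PRICE OF A SINGLE LOSS FOR OUTCOME-SUPERVISED OFFLINE RL WITH STOCHASTIC TRANSITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When transitions are deterministic, trajectory Bellman residual minimization (TBRM) learns a policy from outcome labels by minimizing one loss averaged over trajectories. Its stochastic extension instead couples two critics through two stop-gradients. We ask whether a single loss of these critics could do the same job, and we determine the cost. For horizon $H$, two uniformly logged actions and inverse-polynomial accuracy, the smallest range of a loss whose excess risk controls regret is $2^{(1+o(1))H/\log_2H}$. This compares with a polynomial for deterministic TBRM and about $2^H$ for importance sampling. We give a loss that attains the bound, and we find the whole trade-off between range, accuracy and horizon up to polynomial factors. The same expression is the high-confidence sample complexity of empirical risk minimization with the best possible loss, even if that loss is unbounded or discontinuous. The lower bounds need only $2H$ states per step and two candidate critics, one of which is correct.

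## 1 INTRODUCTION

Logs of multi-turn agents often carry one outcome per episode. For deterministic transitions, Yuan et al. (2025) showed that such logs can be used much like supervised data: one computes a squared residual on each trajectory and minimizes its average. The same average ranks checkpoints on held-out data. Its policy guarantee needs coverage and a class containing the optimal critic, but no Bellman completeness.

Stochastic-TBRM (Anonymous, 2027) extends this approach to random transitions. It pairs the critic $Q$ with an auxiliary critic $\xi$ for the expected next-state value, and trains each with the other frozen. Its policy guarantee concerns a reduced loss, in which $\xi$ is replaced by an exact conditional expectation. That loss cannot be evaluated on a logged trajectory. Its authors also observe that adding their two training losses would differentiate an unwanted variance term.

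Earlier work explains why particular objectives fail. Squared sampled residuals are biased (Baird, 1995), and semi-gradient updates need not be gradients (Barnard, 1993; Shen et al., 2026). An inner maximization removes the bias (Antos et al., 2008; Dai et al., 2018), but the objective is then no longer an average of losses. Importance sampling is such an average, but its weights grow exponentially with the horizon (Precup et al., 2000; Liu et al., 2018).

None of this rules out a better trajectory loss. Such a loss can combine all the transitions of an episode with its label and both critics, and it need not resemble a Bellman error. We therefore ask:

*Can one loss of $(Q,\xi)$, computed from one outcome-labeled trajectory at a time, recover the guarantee of deterministic TBRM under stochastic transitions, and at what cost?*

It can, at a cost that is superpolynomial and subexponential in the horizon. Our contributions are:

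- **A loss with no stop-gradient.** The cascaded trajectory loss controls regret under realizability and coverage, with no oracle for $\xi$. Minimizing it needs $2^{(1+o(1))H/\log_2H}$ trajectories, times the usual logarithmic factor (Theorem 2).
- **The optimal trade-off.** At every accuracy, no loss has smaller range, up to polynomial factors in range and accuracy (Theorem 3).
- **A sample lower bound for every loss.** Unbounded or irregular losses do not improve the high-confidence sample complexity (Theorem 4). This holds on tabular problems that a plug-in method solves with polynomially many samples.

## 2 PRELIMINARY

**Notation.** We write $[x]_+=\max\{x,0\}$. The letter $c$ denotes positive absolute constants. Asymptotic notation refers to $H\to\infty$.

**Environment and offline data.** We consider a finite, undiscounted MDP $M$ with steps $0,\dots,H-1$, actions $\{0,1\}$ and rewards $R(s,a)\in[0,1]$. States include the step index, and $x_h=(s_h,a_h)$. The behavior policy $\pi_b$ is uniform, and $\mathbb E$ denotes expectation under it. A sample is $z=(\tau,y)$, where $\tau$ is a trajectory and $y=\sum_hR(x_h)$. Let $d_h^\pi$ be the law of $x_h$ under $\pi$.

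**Entropy-regularized objective.** For $\beta\in(0,1]$, let $J(\pi)=\mathbb E^\pi\sum_h[R(x_h)-\beta\log\pi(a_h|s_h)]$. A *critic pair* $f=(Q,\xi)$ consists of two state-action tables with entries in $[0,2H]$. Set
$$V_Q(s)=\beta\log\sum_ae^{Q(s,a)/\beta},\qquad \pi_Q(a|s)=e^{(Q(s,a)-V_Q(s))/\beta},$$
with $V_Q=0$ after the last step. The true pair $f^\star$ is the unique solution of
$$\xi(s,a)=\mathbb E[V_Q(s')\mid s,a],\qquad Q=R+\xi.$$
Its policy $\pi^\star$ maximizes $J$, and we put $\operatorname{Reg}_M(f)=J(\pi^\star)-J(\pi_Q)$. Telescoping $Q^\star-V^\star=\beta\log\pi^\star$ gives, for every Markov policy $\pi$ and $h\le k$,
$$\mathbb E^\pi\Big[\sum_{i=h}^{k-1}\big(R(x_i)-\beta\log\pi(a_i|s_i)\big)+V^\star(s_k)\,\Big|\,s_h\Big]=V^\star(s_h)-\beta\,\mathbb E^\pi\Big[\sum_{i=h}^{k-1}\mathrm{KL}_i\,\Big|\,s_h\Big],\tag{1}$$
where $\mathrm{KL}_i=\mathrm{KL}(\pi(\cdot|s_i)\,\|\,\pi^\star(\cdot|s_i))$. In particular, the regret of $\pi$ is $\beta\,\mathbb E^\pi\sum_i\mathrm{KL}_i$.

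**Trajectory losses.** A *loss* is any real function $\ell(z,f)$. It may read both tables in full. It may depend on the state space, $H$, $\beta$, the sample size and the target accuracy, but not on the unknown transitions or rewards. Its risk is $\mathcal L_M(f)=\mathbb E\,\ell(z,f)$, its average over $n$ independent samples is $\widehat{\mathcal L}(f)$, and its *range* is $\sup|\ell|$.

Let $\mathfrak M(C)$ be the class of MDPs in which $d_h^\pi\le C\,d_h^{\pi_b}$ for every $h$ and every Markov policy $\pi$.

**Definition 1 (Calibration).** A loss is *$\varepsilon$-calibrated* on $\mathfrak M(C)$ if, for every $M\in\mathfrak M(C)$ and every critic pair $f$,
$$\operatorname{Reg}_M(f)\le\mathcal L_M(f)-\mathcal L_M(f^\star)+\varepsilon.$$

The comparator is $f^\star$ because it is the only member of the critic class that realizability promises. The inequality fixes the scale of the loss, so its range is measured in units of regret.

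**Remark 1 (Two polynomial benchmarks).** Let $G_{Q,\xi}=\sum_h(Q-\xi)(x_h)$, $\xi^Q=\mathbb E[V_Q(s')\mid s,a]$ and $\mathcal L_{\rm traj}=\mathbb E(G_{Q,\xi^Q}-y)^2$. Eq. (18) of Anonymous (2027), whose proof does not need discounting, gives
$$\operatorname{Reg}_M(f)\le2\sqrt{CH\mathcal L_{\rm traj}}\le (CH/\varepsilon)\,\mathcal L_{\rm traj}+\varepsilon.$$
With deterministic transitions, $\xi^Q(x_h)=V_Q(s_{h+1})$ is observed. Rescaled TBRM is then $\varepsilon$-calibrated with range $\operatorname{poly}(H,C,1/\varepsilon)$. With stochastic transitions, one inner maximization also gives polynomial range, because
$$\max_{\xi'}\ \mathbb E\Big[(G_{Q,\xi}-y)^2+\sum_h\Big((V_Q(s_{h+1})-\xi(x_h))^2-(V_Q(s_{h+1})-\xi'(x_h))^2\Big)\Big]$$
vanishes at $f^\star$ and is at least $\mathcal L_{\rm traj}/(H+1)$.

## 3 THE CASCADED TRAJECTORY LOSS

Split the episode at $0=h_0<h_1<\dots<h_m=H$. Block $j\in\{0,\dots,m-1\}$ consists of the steps $I_j=\{h_j,\dots,h_{j+1}-1\}$ and has length $L_j$.

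**Outcome forecasts.** As in Stochastic-TBRM, $Q-\xi$ serves as a proxy for the hidden reward. At the start of each block, the critics forecast the regularized outcome by
$$X_j=\sum_{h<h_j}(Q-\xi)(x_h)+V_Q(s_{h_j})\quad(j<m),\qquad X_m=y.$$
The target for $X_j$ is the next forecast, reweighted within the block only:
$$Y_j=\Big(\prod_{h\in I_j}2\pi_Q(a_h|s_h)\Big)\Big(X_{j+1}-\beta\sum_{h\in I_j}\log\pi_Q(a_h|s_h)\Big).$$

**Scoring one block.** Squaring $X_j-Y_j$ would penalize the variance of the target, so we use a score that is linear in $Y_j$. All forecasts satisfy $|X_j|\le U:=3H^2$. Define
$$\ell_j=X_j^2-2(X_j+2U)Y_j.$$
Since $X_j+2U>0$, this score rewards both a good policy and an accurate forecast. The device comes from the joint elicitation of an optimizer and its optimal value (Fissler & Ziegel, 2016; Frongillo & Kash, 2021).

Let $X_j^\star$ be the forecast of $f^\star$, and put
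$$e_j^2=\mathbb E(X_j-X_j^\star)^2,\qquad r_j(s)=\beta\,\mathbb E^{\pi_Q}\Big[\sum_{h\in I_j}\mathrm{KL}_h\,\Big|\,s_{h_j}=s\Big].$$
Note that $e_m=0$.

**Lemma 1 (Excess risk of a block).** *For $M\in\mathfrak M(C)$,*
$$\mathbb E\ell_j(z,f)-\mathbb E\ell_j(z,f^\star)\ \ge\ \mathbb E\,r_j(s_{h_j})+e_j^2-12U\sqrt{CH}\,e_{j+1}.$$

**Combining the blocks.** A block can lower its score by distorting the next forecast. The gain is linear in $e_{j+1}$, while the next block's penalty is quadratic. We therefore square the weight at each boundary. For $\Lambda\ge1$, the *cascaded trajectory loss* is
$$\ell=C\sum_{j=0}^{m-1}\Lambda^{2^j-1}\,\ell_j.\tag{2}$$
The learner minimizes its empirical average jointly over $(Q,\xi)$ and returns $\pi_Q$. Few blocks give large importance weights, and many blocks give large coefficients. The two costs balance at $m\approx\log_2H$.

## 4 THEORETICAL ANALYSIS

Section 4.1 analyzes the loss (2). Sections 4.2 and 4.3 show that no other loss is substantially better. All proofs are in Appendix A.

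### 4.1 POLICY GUARANTEE

**Assumption 1 (Realizability and coverage).** The learner has a finite class $\mathcal F$ of critic pairs containing $f^\star$, and $M\in\mathfrak M(C)$.

**Theorem 2 (Guarantee without stop-gradients).** *Set*
$$\varepsilon_0=\frac{324(m-1)C^2H^5}{\Lambda},\qquad B=117CH^4\sum_j2^{L_j}\Lambda^{2^j-1},\qquad \bar B=117CH^4\sum_j\Lambda^{2^j-1}.$$
*The loss (2) is $\varepsilon_0$-calibrated on $\mathfrak M(C)$ and has range at most $B$. Under Assumption 1, let $\varepsilon,\delta\in(0,1)$ and $n\ge4B\bar B\varepsilon^{-2}\log(2|\mathcal F|/\delta)$. With probability at least $1-\delta$, every $\varepsilon_{\rm opt}$-approximate empirical minimizer has regret at most $\varepsilon_0+2\varepsilon+\varepsilon_{\rm opt}$.*

*In particular, if $C$ and $1/\varepsilon$ are at most polynomial in $H$, suitable blocks and weights give regret at most $3\varepsilon+\varepsilon_{\rm opt}$ from*
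$$n=2^{(1+o(1))H/\log_2H}\,\log(2|\mathcal F|/\delta)$$
*trajectories.*

The theorem applies to the fitted auxiliary critic. It needs no completeness condition and does not depend on the number of states.

### 4.2 OPTIMAL RANGE

The trade-off is described by one function. For integers $1\le t\le b$, let
$$\Psi(b,t)=\sum_{j\ge0}\big[\,b-(2^j-1)t\,\big]_+.$$
Up to polynomial factors in range and tolerance, this is the longest horizon that a loss of range $2^b$ can handle at tolerance $2^{-t}$.

**Theorem 3 (Range, accuracy and horizon).**

*(a) If $H\le\Psi(b,t)$, some loss of range at most $117CH^52^b$ is $324C^2H^62^{-t}$-calibrated on $\mathfrak M(C)$.*

*(b) Let $H$ exceed an absolute constant and let $\beta=1/(4H)$. If $H\ge\Psi(b,t)+5$, every $H^{-6}2^{-t}$-calibrated loss on $\mathfrak M(16H)$ has range at least $H^{-6}2^b$. This remains true if calibration is required only for MDPs with at most $2H$ states per step.*

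**Corollary 1.** *Let $B^\star(H,\varepsilon)$ be the infimum of the ranges of $\varepsilon$-calibrated losses on $\mathfrak M(16H)$, with $\beta=1/(4H)$. Then:*

| Tolerance $\varepsilon$ | $\log_2B^\star(H,\varepsilon)$ |
|---|---|
| $H^{-k}$, fixed $k\ge7$ | $(1+o(1))\,H/\log_2H$ |
| $2^{-H^a}$, fixed $0<a<1$ | $(1+o(1))\,H/((1-a)\log_2H)$ |
| $0$ | $H+O(\log H)$ |

Thus importance sampling over the whole episode is essentially optimal when no bias is allowed. Allowing an inverse-polynomial bias divides the exponent by $\log_2H$, and by no more.

### 4.3 SAMPLE COMPLEXITY OF ARBITRARY LOSSES

A large range does not by itself make a loss statistically poor. The next result treats empirical minimization directly, with no condition on the loss.

**Theorem 4 (Lower bound for empirical minimization).** *Let $H$ exceed an absolute constant, $\beta=1/(4H)$, $m=\lceil\log_2H\rceil$ and*
$$n\le 2^{\lfloor(H-2)/m\rfloor}/(8m).$$
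*For every loss, there are an MDP $M\in\mathfrak M(16H)$ with at most $2H$ states per step and a critic pair $f'$ such that*
$$\operatorname{Reg}_M(f')>H^{-6}\qquad\text{and}\qquad\Pr\big[\widehat{\mathcal L}(f')\le\widehat{\mathcal L}(f^\star)\big]>H^{-3H}.$$

Consider a guarantee, like Theorem 2 or Theorem 3 of Anonymous (2027), that covers every empirical minimizer and whose sample size is proportional to $\log(2|\mathcal F|/\delta)$. For $\mathcal F=\{f^\star,f'\}$ and $\delta=H^{-3H}$, this logarithm is only $O(H\log H)$. At regret $H^{-6}$, the factor multiplying it must therefore be at least $2^{(1-o(1))H/\log_2H}$. Theorem 2 is optimal, including the leading constant in the exponent.

**Remark 2 (Distinction from information-theoretic hardness).** In the hard MDPs, rewards are known and every state-action pair is logged with probability at least $1/(16H)$. Estimating the transitions and planning needs polynomially many samples, also at confidence $1-H^{-3H}$. The obstruction comes from scoring each critic on each trajectory separately. Extra heads computable from $(Q,\xi)$, such as policy, advantage or reward heads, do not help, because the loss may already compute them.

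## 5 CONTROLLED MDPS

We now describe the family behind Theorems 3(b) and 4. Each MDP comes with a false critic pair. One trajectory together with the false pair has almost the same distribution as one trajectory together with the true pair.

**Blocks and angles.** Put $\beta=1/(4H)$ and $T=H-2$. In this section the blocks cover the first $T$ steps: $0=h_0<\dots<h_m=T$, with lengths $L_j\ge2$. We call the first step $h_j$ of a block its *gate*, and its other steps its *corridor*. For an integer $q\ge1$, let
$$\theta_j=\tfrac\pi4\,2^{-2^jq}\quad(0\le j\le m),\qquad\text{so that}\quad\theta_j^2\le\theta_{j+1}\le\theta_j\le\pi/8.$$
Set $\alpha_0=\theta_0$, and $\alpha_h=\theta_{j+1}$ for $h_j<h\le h_{j+1}$.

**Hidden parameters.** For $0\le h\le T$, independently draw a uniform sign $\sigma_h\in\{\pm1\}$ and a uniform phase $\phi_h$ in the finite group $\theta_m\mathbb Z/2\pi\mathbb Z$. Define the false phases by
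$$\phi'_h=\phi_h+\sigma_h\alpha_h.$$
Then $(\phi',\sigma)$ is also uniform.

**States and rewards.** At steps $0,\dots,T$, the states are $2H$ equally spaced angles on the circle. The initial state is uniform. At step $T+1$ the states are *win* and *lose*. The reward is $0$ at step $0$, equals the action at steps $1,\dots,T$, and is $\mathbf 1\{\text{win}\}$ at step $T+1$.

**Nominal transitions.** For $h<T$, action $0$ draws the next state uniformly. Write $u=s-\phi_h$ and $u'=s'-\phi_{h+1}$. Action $1$ moves from $s$ to $s'$ with probability $k_h(u,u')/(2H)$, where
$$k_h(u,u')=\begin{cases}\kappa(u'-\sigma_h\sigma_{h+1}u)&\text{in a corridor},\\ 1+\chi_j\cos u\,\big(\cos u'+\sigma_{h+1}w_j\sin u'\big)&\text{at the gate }h=h_j.\end{cases}\tag{3}$$
Here $\chi_0=\beta$, $\chi_j=1/2$ for $j\ge1$, and
$$w_j=\frac{\sec\theta_j-\cos\theta_{j+1}}{\sin\theta_{j+1}},\qquad\kappa(u)=\frac1H+\Big(1-\frac1H\Big)\sum_{|l|<H}\Big(1-\frac{|l|}H\Big)e^{ilu}.$$
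The last sum is the Fejér kernel, which is nonnegative. At step $T$, action $a$ leads to *win* with probability $\frac12+\frac a4\cos u$.

**Critics.** Let $\rho=(1-1/H)^2$ and $\lambda_T=1/4$. Going backward, put $\lambda_h=\rho\lambda_{h+1}$ in a corridor and $\lambda_h=\chi_j\lambda_{h+1}/2$ at gate $j$. Define $f_\phi=(R+\xi_\phi,\xi_\phi)$ by
$$\xi_\phi(s,a)=v_h+a\lambda_h\cos(s-\phi_h),\qquad v_h=T-h+\tfrac12+\beta\log2\qquad(h\le T),$$
and $\xi_\phi=0$ at the last step. These tables do not depend on the signs. Every pair $f_\phi$ fits every outcome exactly, since $Q-\xi=R$.

**Comparison law.** Let $\widetilde P_{\phi,\sigma}$ be the law of $z$ under the nominal transitions, with one change: the winning probability is $\frac12+\frac a4\cos(u-\sigma_T\theta_m/2)$.

**Lemma 5 (Exact realization).** *If $H$ exceeds an absolute constant, then for each $(\phi,\sigma)$ there is an MDP $M\in\mathfrak M(16H)$ with these states and rewards such that:*

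*(i) its true pair is $f_\phi$;*

*(ii) its sample law satisfies $P_{\phi,\sigma}\ge(1-\eta)\widetilde P_{\phi,\sigma}$ pointwise, where $\eta=\theta_m+8^{-H}$;*

*(iii) $\operatorname{Reg}_M(f_{\phi'})\ge c\,16^{-m}4^{-q}/H$.*

Call block $j$ *linked* if every action in its corridor is $1$. This has probability $2^{1-L_j}$.

**Lemma 6 (One trajectory does not identify the true critic).** *Draw $(\phi,\sigma)$ as above and then $z\sim\widetilde P_{\phi,\sigma}$. Condition on the action sequence.*

*(i) If no block is linked, $(z,\phi)$ and $(z,\phi')$ have the same law.*

*(ii) If the first linked block is $j$, their laws are within $2m\theta_{j+1}$ in total variation.*

The construction mirrors Lemma 1. Averaged over its sign, a phase error $\theta_j$ leaves a trace of order $\theta_j^2$. The gate cancels that trace using a downstream error $\theta_{j+1}\approx\theta_j^2$. The corridor then hides the sign of the new error unless the block is linked. After about $\log_2H$ gates, the error that reaches the label is exponentially small.

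## 6 CONCLUSION

The two stop-gradients of Stochastic-TBRM can be replaced by one loss with a guarantee for the fitted critics. At inverse-polynomial accuracy, the optimal cost of doing so is $2^{(1+o(1))H/\log_2H}$, both in range and in high-confidence sample size. So no loss of these two critics extends the polynomial guarantee of deterministic TBRM to stochastic transitions.

Our upper bound uses a known behavior policy and all-policy coverage. It concerns minimizers and does not show that gradient descent finds them. The lower bounds use a small temperature and inverse-polynomial regret, and they do not cover critics that store a transition model. The sample complexity of the best loss at a fixed confidence level remains open.

## A PROOFS

### A.1 POLICY GUARANTEE

**Proof of Lemma 1.** Write $\pi=\pi_Q$, and let $\mathcal H_j$ be the history through $s_{h_j}$. Put $Z=X_{j+1}-X_{j+1}^\star$ and $D=\mathbb E^\pi[Z\mid\mathcal H_j]$. We have $X_j^\star=\sum_{h<h_j}R(x_h)+V^\star(s_{h_j})$, including for $j=m$. Importance weighting and (1) give
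$$\mathbb E[Y_j\mid\mathcal H_j]=X_j^\star-r_j(s_{h_j})+D.$$
Both $r_j$ and $D$ vanish at $f^\star$. Substituting into $\ell_j$, and using $U\le X_j+2U\le3U$ and $r_j\ge0$,
$$\mathbb E\ell_j(z,f)-\mathbb E\ell_j(z,f^\star)=e_j^2+2\,\mathbb E[(X_j+2U)(r_j-D)]\ge e_j^2+\mathbb Er_j-6U\,\mathbb E|D|.$$

It remains to show that $\mathbb E|D|\le2\sqrt{CH}\,e_{j+1}$. For $h\in I_j$, let
$$g_h=\mathbb E[Z\mid\text{history through }a_h]-\mathbb E[Z\mid\text{history through }s_h].$$
The variable $Z$ is a sum of functions of single steps, so the Markov property makes $g_h$ a function of $x_h$ alone. Under $\pi_b$ the $g_h$ are martingale increments of $Z$, so $\sum_h\mathbb Eg_h^2\le e_{j+1}^2$. The other increments reveal next states, and they have conditional mean zero under every policy. Hence
$$D=\mathbb E[Z\mid\mathcal H_j]+\sum_{h\in I_j}\mathbb E^\pi[g_h(x_h)\mid\mathcal H_j].$$
Apply coverage to the Markov policy that follows $\pi_b$ before $h_j$ and $\pi$ afterward. With Cauchy–Schwarz, this gives
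$$\mathbb E|D|\le e_{j+1}+\sum_{h\in I_j}\sqrt{C\,\mathbb Eg_h^2}\le(1+\sqrt{CH})\,e_{j+1}.\qquad\square$$

**Proof of Theorem 2.** *Calibration.* Let $K_j=\Lambda^{2^j-1}$ and $A=12U\sqrt{CH}$. Since $K_{j+1}=\Lambda K_j^2$,
$$K_{j+1}e_{j+1}^2-AK_je_{j+1}\ge-\frac{A^2}{4\Lambda}=-\frac{324CH^5}{\Lambda}.$$
Sum Lemma 1 with weights $CK_j$. Using this bound for $j\le m-2$, and $e_m=0$,
$$\mathcal L_M(f)-\mathcal L_M(f^\star)\ge C\sum_j\mathbb E\,r_j(s_{h_j})-\varepsilon_0.$$
By coverage and (1), the first term is at least $\sum_j\mathbb E^{\pi_Q}r_j(s_{h_j})=\operatorname{Reg}_M(f)$.

*Range.* With $p=\prod_{h\in I_j}\pi_Q(a_h|s_h)$, we have $|Y_j|\le2^{L_j}p\,(U+\log(1/p))\le2U\,2^{L_j}$. Importance weighting also gives $\mathbb E|Y_j|\le U+L_j\log2\le2U$. Since $|\ell_j|\le U^2+6U|Y_j|$ and $13U^2=117H^4$, it follows that $|\ell|\le B$ and $\mathbb E|\ell|\le\bar B$.

*Sampling.* The variance of $\ell$ is at most $B\bar B$. Bernstein's inequality gives
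$$\Pr\big[|\widehat{\mathcal L}(f)-\mathcal L_M(f)|>\varepsilon\big]\le2e^{-n\varepsilon^2/(4B\bar B)}.$$
After a union bound over $\mathcal F$, every approximate minimizer has risk at most $\mathcal L_M(f^\star)+2\varepsilon+\varepsilon_{\rm opt}$. Calibration gives the regret bound.

*Rate.* Take $\Lambda=324C^2H^6/\varepsilon$, $m=\lfloor\log_2H-3\log_2\log_2H\rfloor$ and $L_j\le\lceil H/m\rceil$. Then $\varepsilon_0\le\varepsilon$, $\log_2\bar B=O(H/\log^2H)$ and $B\le2^{\lceil H/m\rceil}\bar B$. Thus $B\bar B\varepsilon^{-2}\le2^{(1+o(1))H/\log_2H}$. $\square$

### A.2 THE HARD FAMILY

**Proof of Lemma 5.** *The nominal kernels are valid.* On $[0,\pi/8]$ we have $\sec\theta-1\le0.54\theta^2$, $1-\cos\theta\le0.2\theta$ and $\sin\theta\ge0.97\theta$. Together with $\theta_j^2\le\theta_{j+1}$, these give $0\le w_j\le1$. Hence $k_h\ge1-\sqrt2/2>1/4$ at gates, and $k_h\ge1/H$ in corridors.

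Averaging over the $2H$ grid points integrates every trigonometric polynomial of degree below $2H$ exactly. So each row of (3) sums to one. Moreover, under action $1$ the mean of $\cos u'$ is $\rho\cos u$ in a corridor and $\frac12\chi_j\cos u$ at gate $j$. Under action $0$ it is zero. Since $\rho^T\ge1/16$ and $m\le H/2$,
$$\beta\ge\lambda_0\ge\beta\,4^{-m}/32\ge2^{-H}/(128H).\tag{4}$$

*Part (i).* Let $V$ be the soft value of $f_\phi$. The Bellman equations hold exactly at steps $T$ and $T+1$. At steps $1,\dots,T$, action $1$ leads by at least $3/4$. For $h<T$, a state at step $h+1$ therefore has
$$V(s')=v_h+\lambda_{h+1}\cos u'+\operatorname{err}(s'),\qquad0\le\operatorname{err}(s')\le\beta e^{-3/(4\beta)}\le e^{-3H}.$$
Thus the nominal mean of $V(s')$ exceeds $\xi_\phi(s,a)$ by an amount in $[0,e^{-3H}]$.

We remove this excess by a small change to each row. Some grid point $s^-$ has $\cos(s^--\phi_{h+1})\le-1+2/H^2$. Also $\xi_\phi(s,a)\ge v_h-\rho\lambda_{h+1}$, $1-\rho\ge1/H$ and $\lambda_{h+1}\ge\lambda_0$. By (4), for large $H$,
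$$\xi_\phi(s,a)-V(s^-)\ge\lambda_{h+1}(1/H-2/H^2)-e^{-3H}\ge\lambda_0/(2H).$$
Mixing the row with a point mass at $s^-$, with a suitable weight of at most $2He^{-3H}/\lambda_0$, makes its Bellman equation exact. Let $M$ be the resulting MDP. Its true pair is $f_\phi$.

By (4), each mixing weight is at most $8^{-H}/H$ for large $H$. Action $0$ then reaches every next state with probability at least $1/(4H)$. Every state-action pair is logged with probability at least $1/(16H)$, so $M\in\mathfrak M(16H)$.

*Part (ii).* The mixing retains at least a fraction $1-8^{-H}$ of each nominal path probability. The last transitions of $P$ and $\widetilde P$ have probabilities that are at least $1/4$ and differ by at most $\theta_m/8$. Multiplying the two ratios proves the claim.

*Part (iii).* At step $0$, the true and false policies have logits $(\lambda_0/\beta)\cos(s-\phi_0)$ and $(\lambda_0/\beta)\cos(s-\phi_0')$, both in $[-1,1]$. On that interval the second derivative of $\log(1+e^x)$ is at least $1/6$. So their KL divergence is at least $1/12$ of the squared difference of the logits. The grid average of $(\cos(s-\phi_0)-\cos(s-\phi_0'))^2$ is $1-\cos\theta_0\ge\theta_0^2/3$. By (1) and (4),
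$$\operatorname{Reg}_M(f_{\phi'})\ge\frac{\lambda_0^2\theta_0^2}{36\beta}\ge c\,16^{-m}4^{-q}/H.\qquad\square$$

**Proof of Lemma 6.** The actions are independent of $(\phi,\sigma)$. Fix them, fix a phase vector $\omega$, and write $u_h=s_h-\omega_h$. Both $\phi$ and $\phi'$ are uniform and independent of $\sigma$. It suffices to compare the law of the states given $\phi=\omega$ with their law given $\phi'=\omega$.

Each law is an average over uniform signs of a product of transition probabilities. In the first, the factors are evaluated at the angles $u_h$. In the second, they are evaluated at $u_h+\sigma_h\alpha_h$. Steps with action $0$ contribute the same constant to both.

*Corridors.* At a corridor step $\alpha_h=\alpha_{h+1}$, so
$$(u_{h+1}+\sigma_{h+1}\alpha_{h+1})-\sigma_h\sigma_{h+1}(u_h+\sigma_h\alpha_h)=u_{h+1}-\sigma_h\sigma_{h+1}u_h.$$
The corridor factors therefore agree. They depend on the signs only through the products $\sigma_h\sigma_{h+1}$ at corridor steps with $a_h=1$. Condition on those products. This ties the signs together along runs of consecutive indices, and leaves one independent uniform sign per run.

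The remaining factors involve only $\sigma_{h_j}$ and $\sigma_{h_j+1}$ for $j<m$, and $\sigma_T$. These indices are distinct because $L_j\ge2$. Two of them share a run only if they are $h_j+1$ and $h_{j+1}$ for a linked block $j$.

*Part (i).* If no block is linked, each remaining factor can be averaged separately. For independent uniform signs $\varsigma,\varsigma'$,
$$\mathbb E\cos(u+\varsigma\theta_j)=\cos\theta_j\cos u,\tag{5}$$
$$\mathbb E\big[\cos(u'+\varsigma'\theta_{j+1})+\varsigma'w_j\sin(u'+\varsigma'\theta_{j+1})\big]=(\cos\theta_{j+1}+w_j\sin\theta_{j+1})\cos u'=\sec\theta_j\cos u'.$$
So gate $j$ averages to $1+\chi_j\cos u\cos u'$ under both laws. At step $T$, the two laws use $\cos(u_T-\sigma_T\theta_m/2)$ and $\cos(u_T+\sigma_T\theta_m/2)$, which have the same average. The laws coincide.

*Part (ii).* Let $j$ be the first linked block. The signs in the earlier gates, together with $\sigma_{h_j}$, are independent of each other and of the later signs. Average over them. The earlier gates then agree as in part (i). By (5), gate $j$ in the second law acquires a factor $\cos\theta_j$, and $1-\cos\theta_j\le\theta_{j+1}$.

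Now fix the later signs. The two expressions are laws of Markov chains whose kernels differ only at gates $j,\dots,m-1$ and at step $T$. All remaining shifts are at most $\theta_{j+1}$, and each gate density is $1$-Lipschitz in each angle. Each of these at most $m+1$ kernels thus differs by at most $\theta_{j+1}$ in total variation. Coupling the chains step by step and averaging proves the claim. $\square$

### A.3 OPTIMAL RANGE

**Proof of Theorem 3.** (a) Choose positive block lengths $L_j\le b-(2^j-1)t$ that sum to $H$. Apply Theorem 2 with $\Lambda=2^t$. Each of the at most $H$ terms $2^{L_j}\Lambda^{2^j-1}$ is at most $2^b$.

(b) Let $b_j=[b-(2^j-1)t]_+$, and let $m-1$ be the first index with $b_j=0$. Then $2^m\le4b\le4H$. The integers $b_0,\dots,b_{m-1}$ decrease strictly, so
$$\sum_{j<m}\max\{2,b_j\}\le\Psi(b,t)+3\le H-2.$$
We can therefore use Section 5 with lengths $L_j\ge\max\{2,b_j\}$ and $q=\lceil t/2\rceil$. Since $\theta_{j+1}\le2^{-2^jt}$ and $t\le b\le H$,
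$$2^{-L_j}\theta_{j+1}\le2^{-b-t},\qquad\theta_m\le2^{-b-t},\qquad8^{-H}\le2^{-b-t}.$$

Draw $(\phi,\sigma)$ and then $z\sim P_{\phi,\sigma}$. By Lemmas 5(ii) and 6, the total variation distance between $(z,\phi)$ and $(z,\phi')$ is at most
$$2\eta+\sum_j2^{1-L_j}\cdot2m\theta_{j+1}\le8m^2\,2^{-b-t}.$$
Let the loss have range $B$. Apply Definition 1 to $f_{\phi'}$ in each MDP and average over $(\phi,\sigma)$. Lemma 5(i) and (iii) give
$$cH^{-5}2^{-t}\le16Bm^2\,2^{-b-t}+H^{-6}2^{-t}.$$
Since $m=O(\log H)$, it follows that $B\ge H^{-6}2^b$ for large $H$. $\square$

**Proof of Corollary 1.** The sum $\Psi(b,t)$ has $\log_2(b/t)+O(1)$ positive terms, and the amounts subtracted in those terms total at most $2b$. Hence $\Psi(b,t)=b\log_2(b/t)+O(b)$. If $t\le H^{a'}$ for a fixed $a'<1$, each hypothesis of Theorem 3 can therefore be met with $b=(1+o(1))H/\log_2(H/t)$.

For $\varepsilon=H^{-k}$, take $t=O(\log H)$ in part (a) and $t=1$ in part (b). For $\varepsilon=2^{-H^a}$, take $t=H^a+O(\log H)$ in both parts. For $\varepsilon=0$, use Theorem 2 with $m=1$, and part (b) with $b=t=H-5$. $\square$

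### A.4 SAMPLE COMPLEXITY OF ARBITRARY LOSSES

**Proof of Theorem 4.** Use Section 5 with $q=1$ and all $L_j\ge L:=\lfloor(H-2)/m\rfloor$. Then $\theta_m\le2^{-H}$. By Lemma 5(iii), every false pair has regret at least $cH^{-5}>H^{-6}$.

Let $\bar P_{\phi,\sigma}$ be $\widetilde P_{\phi,\sigma}$ conditioned on no block being linked. This event has the same probability for all $(\phi,\sigma)$, and that probability is at least $1-2m2^{-L}$. Lemma 5(ii) gives $P_{\phi,\sigma}\ge(1-4m2^{-L})\bar P_{\phi,\sigma}$. By the bound on $n$,
$$P_{\phi,\sigma}^{\otimes n}\ge\tfrac12\,\bar P_{\phi,\sigma}^{\otimes n}.\tag{6}$$

Put $\Delta(z)=\ell(z,f_{\phi'})-\ell(z,f_\phi)$. The family and the sample space are finite, so all expectations exist. By Lemma 6(i), the mean of $\Delta$ under $\bar P_{\phi,\sigma}$ averages to zero over the family. Fix an instance in which this mean is nonpositive. Until the last line, expectations and probabilities refer to $\bar P_{\phi,\sigma}$ for that instance.

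Every atom of this law has mass at least $p=(4H^2)^{-H}$. Indeed, before conditioning, each of the $H$ states is drawn with probability at least $1/(2H^2)$ and each action with probability $1/2$.

Let $\Delta^\circ=\Delta-\mathbb E\Delta$, $\nu=\mathbb E(\Delta^\circ)^2$ and $S=\sum_{i=1}^n\Delta^\circ(z_i)$. If $\nu=0$, then $\sum_i\Delta(z_i)\le0$ surely. Otherwise $(\Delta^\circ)^2\le\nu/p$ on the support, so
$$\mathbb ES^4\le n\nu^2/p+3n^2\nu^2\le4(\mathbb ES^2)^2/p.$$
Since $S$ is centered, $(\mathbb E|S|)^2\le4\,\mathbb ES^2\,\Pr[S<0]$. Hölder's inequality gives $(\mathbb E|S|)^2\ge(\mathbb ES^2)^3/\mathbb ES^4$. Therefore $\Pr[S<0]\ge p/16$, and on this event $\sum_i\Delta(z_i)<0$.

In both cases, (6) shows that under the true sampling law, $\widehat{\mathcal L}(f_{\phi'})\le\widehat{\mathcal L}(f_\phi)$ with probability at least $p/32>H^{-3H}$. $\square$

## B RELATED WORK

**Learning from outcome labels.** Jia et al. (2025) and Yuan et al. (2025) showed that errors of additive trajectory functions transfer between policies under state-action coverage. The bound on $D$ in Lemma 1 is a conditional form of their change-of-measure idea. Ren & Xie (2026) obtain polynomial guarantees using a reward class and approximate Bellman completeness. The pair $(Q,\xi)$, the proxy $Q-\xi$ and the reduced loss come from Anonymous (2027), the closest earlier work.

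**Double sampling and stop-gradients.** Baird (1995), Sutton & Barto (2018, Section 11.6) and Fujimoto et al. (2022) identify defects of the Bellman error as an objective. Barnard (1993) and Shen et al. (2026) analyze particular update fields. Our lower bounds apply to every function of a trajectory and a critic pair. Importance weighting over several steps followed by bootstrapping is standard (Precup et al., 2000). What we add is a weighting under which the blocks can be minimized jointly, and a proof that the resulting trade-off is optimal.

**Offline RL under realizability.** Xie & Jiang (2021) compare critics in pairs, under a stronger coverage condition. Foster et al. (2022) and Jia et al. (2024) prove information-theoretic lower bounds using very large state spaces. The latter treat policy evaluation from trajectories by replicating layers, which stretches the horizon. Our corridors play a related role in separating informative transitions. Our instances, however, are small and statistically easy, so they isolate the cost of using a single loss.

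**Calibration and elicitation.** Definition 1 follows the surrogate-risk inequalities of Bartlett et al. (2006). Osokin et al. (2017) stressed that a consistent surrogate can hide exponential constants. Ruling out every loss by averaging over true and false reports is in the spirit of cyclic monotonicity (Rochet, 1987). Lemma 6 constructs such a balanced family for trajectories of an MDP.
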